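# When the Representation Selects by Itself: Exact Topological Errors of SVD and Higher-degree Rotation Outputs

Claude

*Autonomous unpublished manuscript*

A network that outputs a rotation continuously must make large errors on symmetric objects. Self-selecting ensembles avoid this by adding a discontinuous choice between several predictions. But many output layers already make a discontinuous choice: they return the maximizer of a predicted polynomial on $\mathrm{SO}(3)$. We ask how far this choice can replace the ensemble, and answer the question for every finite symmetry and every polynomial degree. Degree one is the SVD representation, or equivalently the QCQP representation. Its least possible maximum error is $180^\circ/n$ for $C_n$ with $n\ge2$, $90^\circ$ for every $D_n$, and about $61.86^\circ$, $45.99^\circ$ and $36.43^\circ$ for the three polyhedral groups, given by one closed formula. In degree two the error can be made arbitrarily small for every finite symmetry. It can be made exactly zero in degree two for all non-cyclic groups, while $C_n$ with $n\ge3$ needs degree three if $n$ divides 12 and degree four otherwise.

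Additional Key Words and Phrases: rotation, neural networks, symmetry, equivariant maps

## 1 INTRODUCTION

Estimating the rotation of an object is a basic task in graphics and vision, and many of the objects involved are symmetric. If the symmetry group is $G$, a network sees only a point of $\mathrm{SO}(3)/G$. [Xiang 2021] showed that this forces large errors on any single continuous estimator, and removed them with four estimators and a classifier that chooses among them. That work concluded that a new representation alone was unlikely to solve the problem.

Two of its measurements were left unexplained. On an object with two-fold symmetry, single networks with the SVD and QCQP representations had maximum error near $90^\circ$, where the other single networks had $180^\circ$. These two representations are discontinuous on a set of measure zero, so the lower bound does not apply to them, and finding the correct bound was left open.

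We see this as one case of a broader question. Both layers read the network's output as a score function on $\mathrm{SO}(3)$ and return the rotation with the best score. Taking a maximizer is itself an act of selection. *How much of the work of an ensemble can it do, and how rich must the scores be before it does all of it?*

For linear scores the answer depends on which closed geodesics of $\mathrm{SO}(3)$ stay close to $G$. For quadratic scores the obstruction to small error disappears. Our contributions are as follows:

- We find the least possible maximum error of an SVD or QCQP network for every finite symmetry, and construct networks that attain it.
- We show that this bound is not an artifact of tie-breaking.
- We prove that one fixed representation with 35 coefficients allows arbitrarily small maximum error for every finite symmetry, with no classifier.
- We determine, for every finite symmetry, the least degree that allows an error of exactly zero.

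## 2 RELATED WORKS

### 2.1 Rotation Representations and Symmetry

Continuity of rotation representations was formalized in [Zhou et al. 2019]. The SVD representation was analyzed in [Levinson et al. 2020; Brégier 2021], and the QCQP representation was proposed in [Peretroukhin et al. 2020].

The closest work to ours is [Xiang 2021], with its preliminary version [Xiang and Li 2020], from which we take the model and the error measure. Its sharp bounds apply when the predicted rotation is continuous and $G$ contains a half-turn. [Scarvelis et al. 2025] observed that projecting an average of equivalent poses can give a whole circle of solutions. Such circles are central here. Representations adapted to each symmetry class, such as [Kriegler et al. 2026], differ from ours in that our decoder does not depend on $G$.

### 2.2 Rotation Estimation by Maximizing a Score

Several methods predict a truncated harmonic expansion on $\mathrm{SO}(3)$ and return its mode [Klee et al. 2023; Lee and Cho 2024; Kim et al. 2026]. When the score has the symmetry of the object, as it must in an $\mathrm{SO}(3)$-equivariant network, degree $n$ is needed to resolve $C_n$ or $D_n$ [Kim et al. 2026]. Classically, the first nonconstant polyhedral invariants have degrees 3, 4 and 6. We show that these thresholds can be avoided when only one correct pose is wanted.

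Our topological tools are standard: obstruction theory [Steenrod 1951] and joins [Schwarz 1966]. The complexes of probability vectors used for cyclic groups are those of analog and distributional category [Knudsen and Weinberger 2024a,b; Dranishnikov and Jauhari 2024].

## 3 MOTIVATING EXAMPLE: CYCLIC SYMMETRY

Let $d(R,M)$ be the rotation angle of $R^{-1}M$. For a finite group $G\subset\mathrm{SO}(3)$, let $d_G(R,M)=\min_{g\in G}d(R,Mg)$.

An *SVD network* is a continuous map $M\mapsto A_M$ from $\mathrm{SO}(3)$ to $\mathbb R^{3\times3}$ with $A_{Mg}=A_M$ for all $g\in G$. Its possible outputs form the set $\Pi(A_M)$ of rotations $R$ that maximize $\langle A_M,R\rangle=\operatorname{tr}(A_M^\top R)$. Its *error* is the largest value of $d_G(R,M)$ over all $M$ and all $R\in\Pi(A_M)$.

The set $\Pi(A)$ is always a projective subspace of $\mathrm{SO}(3)=\mathbb{RP}^3$ (appendix A.1). So the output cannot jump between two rotations without a tie along a whole projective line. Under cyclic symmetry the best such line should consist of turns about the symmetry axis, whose worst points lie halfway between two correct answers.

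**Theorem 1.** *For $G=C_n$ with $n\ge2$, the least error of an SVD network is $\pi/n$.*

*Proof.* Let the symmetry axis be $e_3$, and put
$$A_M=M\begin{bmatrix}m_{31}&-m_{32}&0\\ m_{32}&m_{31}&0\\0&0&1\end{bmatrix}.$$
If $g$ is a rotation about $e_3$, replacing $M$ by $Mg$ multiplies the second factor on the left by $g^{-1}$. So $A_{Mg}=A_M$. The second factor is $e_3e_3^\top$ plus a nonnegative multiple of a planar rotation, and its maximizers are rotations about $e_3$. Hence the error is at most $\pi/n$.

Conversely, for any SVD network and any $G$, consider
$$Z=\{(M,Q):MQ\in\Pi(A_M)\}.$$
This compact set projects onto the connected space of all $M$ with connected fibers, so it is connected. If $(M,Q)\in Z$, then $(Mg^{-1},gQ)\in Z$. The residuals $Q$ therefore form a connected set invariant under left multiplication by $G$. If the error were below $\pi/n$, this set would lie in one of $n$ disjoint balls around the elements of $C_n$, contradicting invariance. □

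For $n=2$ this gives $90^\circ$.

## 4 THEORETICAL RESULTS

### 4.1 Score Networks

Let $\mathcal P_L$ be the space of functions on $\mathrm{SO}(3)$ given by polynomials of degree at most $L$ in the matrix entries. Equivalently, these are the forms of degree $2L$ in the unit quaternion. For $L=1,2,3,4$ its dimension is $10,35,84,165$. Write $\Pi(U)$ for the set of maximizers of $U\in\mathcal P_L$.

A *network of degree $L$* is a continuous map $M\mapsto F_M\in\mathcal P_L$ with $F_{Mg}=F_M$ for $g\in G$. Its error is
$$\operatorname{err}(F)=\max\{d_G(R,M):M\in\mathrm{SO}(3),\ R\in\Pi(F_M)\}.$$
Up to additive constants, the networks of degree one are exactly the SVD networks. Up to sign they are exactly the QCQP networks.

Since $\Pi$ has a closed graph, the error is upper semicontinuous under uniform convergence. So a neural network that approximates one of our constructions closely enough has at most slightly larger error.

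The definition charges a network for its worst choice at a tie. The following proposition, proved in appendix B.4, shows that for SVD networks this is what random testing would also find.

**Proposition 2.** *Let $A$ be an SVD network. For almost every constant bias $B\in\mathbb R^{3\times3}$ and every $s<\operatorname{err}(A+B)$, there is a nonempty open set of inputs on which $A+B$ has a unique output, with error greater than $s$.*

It is convenient to work with residuals. Let $G$ act on $\mathrm{SO}(3)$ by left multiplication and on scores by $(gU)(Q)=U(g^{-1}Q)$. On matrices this action is $A\mapsto gA$. A *$G$-map* is a continuous equivariant map. Put
$$V_r=\{Q\in\mathrm{SO}(3):d(Q,G)\le r\}.$$

**Lemma 3.** *A network of degree $L$ with error at most $r$ exists if and only if there is a $G$-map $u:\mathrm{SO}(3)\to\mathcal P_L$ with $\Pi(u(N))\subset V_r$ for all $N$.*

*Proof.* Relate $F$ and $u$ by $u(M^{-1})(Q)=F_M(MQ)$. Invariance of $F$ becomes equivariance of $u$, and $d_G(MQ,M)=d(Q,G)$. □

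### 4.2 The Exact Error of the SVD Representation

For the polyhedral groups $T$, $O$ and $I$, put $m=3,4,5$ respectively. Define $\theta$ and $\rho$ by
$$\cos\theta=\frac2{\sqrt3}\cos\frac\pi m,\qquad \cos\frac\rho2=\cos\frac\theta2\,\cos\frac\pi{12}.\tag{1}$$
Here $\theta$ is the least angle between a two-fold and a three-fold axis.

**Theorem 4.** *The least error of an SVD or QCQP network is $\pi/2$ for $G=D_n$ with $n\ge2$, and $\rho$ for $G=T,O,I$. These values are attained.*

Table 1. Least maximum error of a single network.

| $G$ | Continuous output [Xiang 2021] | SVD or QCQP |
|---|---|---|
| $C_n$, $n\ge2$ | $180^\circ$ (proved there for even $n$) | $180^\circ/n$ |
| $D_n$ | $\arccos(-\sin^2\frac{\pi}{2n})$ | $90^\circ$ |
| $T$ | $90^\circ$ | $61.86^\circ$ |
| $O$ | $62.80^\circ$ | $45.99^\circ$ |
| $I$ | $44.48^\circ$ | $36.43^\circ$ |

The argument of theorem 1 suggests $60^\circ$, $45^\circ$ and $36^\circ$ for the last three rows, since at these radii the balls around $G$ first touch. The true values are slightly larger. Informally, the network needs lines of ties that are preserved by the two-fold and three-fold rotations, and the balls must overlap a little before all of these lines fit inside them.

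We give the constructions here. For unit vectors $a,b$, let
$$\ell(a,b)=\{Q:Qb=a\}=\Pi(ab^\top).$$
These sets are the projective lines of $\mathrm{SO}(3)$, and we call them *lines*. If several scores have a common maximizer, then the maximizers of any positive combination of them are exactly their common maximizers. Since $\Pi(Q)=\{Q\}$ for a rotation $Q$, this gives
$$\Pi\big((1-t)Q+t\,ab^\top\big)=\{Q\}\qquad\text{for }Q\in\ell(a,b),\ 0\le t<1.\tag{2}$$
So a loop in a line can be contracted through matrices without any output leaving that line.

For non-cyclic $G$, take the standard generators $g_1,g_2,g_3$ with $g_1g_2g_3=\mathrm{Id}$ (appendix A.2). Here $g_j=\mathrm{Rot}(a_j,2\pi/n_j)$ is a rotation about a unit vector $a_j$, and $(n_1,n_2,n_3)$ is $(2,2,n)$ or $(2,3,m)$. Call a path from some $Q$ to $gQ$ a *$g$-path*.

**Lemma 5.** *Suppose there are paths $\gamma_j$ in $V_r$ from $\mathrm{Id}$ to $g_j$, for $j=1,2,3$, such that:*

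*(i) each $\gamma_j$ can be deformed through $g_j$-paths in $V_r$ to a path in a line $\ell(a_j,b_j)\subset V_r$;*

*(ii) the loop formed by $\gamma_1$, $g_1\gamma_2$ and $g_1g_2\gamma_3$ is freely homotopic in $V_r$ to a constant, or to a loop in a line contained in $V_r$.*

*Then there is an SVD network with error at most $r$.*

*Proof.* The quotient $G\backslash S^2$ is a sphere with three branch points. From a regular point draw three standard simple loops, one around each branch point. They cut the quotient into three discs and a triangle.

Lifting gives an invariant cell structure on $S^2$. It has a free orbit of vertices $Gw$, three free orbits of edges represented by arcs $c_j$ from $w$ to $g_jw$, and a free orbit of triangles, one of which is bounded by $c_1$, $g_1c_2$ and $g_1g_2c_3$. The remaining cells are translates of three discs. The $j$-th disc is centered at $a_j$, has stabilizer $\langle g_j\rangle$, and is bounded by the $\langle g_j\rangle$-translates of $c_j$.

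Define a $G$-map $v:S^2\to\mathbb R^{3\times3}$ by first sending $c_j$ to $\gamma_j$. Fill the triangle using (ii), followed if necessary by (2). On a collar of the $j$-th disc use the deformation in (i) and its translates. Fill the rest of that disc by (2), sending its center to $a_jb_j^\top$. This is equivariant because $g_j$ fixes $a_jb_j^\top$.

All maximizers of all values of $v$ lie in $V_r$. Now apply lemma 3 to $u(N)=v(Ne_3)$. □

*Proof of theorem 4 for $D_n$.* Every element of $C_n$ is at distance $\pi$ from every element of $D_n\setminus C_n$. For $r<\pi/2$, the set $V_r$ thus splits into two disjoint closed parts that are exchanged by a half-turn in $G$. It cannot contain the connected invariant set of residuals from the proof of theorem 1. This is the lower bound.

For the upper bound, let $\gamma_j$ turn about $a_j$ through the angle $2\pi/n_j$. It lies in $\ell(a_j,a_j)\subset V_{\pi/2}$, so (i) holds. The half-turn $\gamma_1$ can be made in either sense. Choose the sense that makes the loop in (ii) non-contractible in $\mathrm{SO}(3)$.

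This loop lifts to a broken geodesic through unit quaternions $p_0,p_1,p_2,-p_0$, with sides of spherical length at most $\pi/2$. The midpoints of the sides are proportional to
$$p_0+p_1,\qquad p_1+p_2,\qquad p_2-p_0.$$
These vectors are linearly dependent, so the midpoints lie on one line.

Cut each corner by the short arc between the two adjacent midpoints. This deformation stays in the convex cap of radius $\pi/4$ about that corner, and hence projects into $V_{\pi/2}$. The resulting loop lies in the line. Being non-contractible, it covers the line, which is therefore contained in $V_{\pi/2}$. So (ii) holds. □

*Proof of the upper bound in theorem 4 for $T,O,I$.* Write $x,y,z$ for $g_1,g_2,g_3$. Let $Q_0$ be the rotation through $\theta$ about $a_2\times a_1$ that takes $a_2$ to $a_1$. Then
$$\zeta_1(t)=\mathrm{Rot}(a_1,\pi t/3)\,Q_0=Q_0\,\mathrm{Rot}(a_2,\pi t/3)$$
parametrizes $\ell(a_1,a_2)$. It satisfies $\zeta_1(t+1)=x\,\zeta_1(t)\,y^{-1}$.

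The element $xy^{-1}$ is conjugate to $y^{-1}x=z$, so its angle is $2\pi/m$. Let $\zeta_0$ be the shortest path from $\mathrm{Id}$ to $xy^{-1}$, at constant speed on $[0,1]$. Extend it to $\mathbb R$ by $\zeta_0(t+1)=x\,\zeta_0(t)\,y^{-1}$. Its values at $t=0,\dots,4$ are
$$\mathrm{Id},\quad xy^{-1},\quad y,\quad x,\quad y^{-1}.$$

For $|t|\le\frac12$ we have $d(\zeta_0(t),\mathrm{Id})\le\pi/m<\rho$. Since the axis of $Q_0$ is perpendicular to $a_1$, we also have
$$\cos\tfrac12d(\zeta_1(t),\mathrm{Id})=\cos\tfrac{\pi t}6\cos\tfrac\theta2\ge\cos\tfrac\rho2.$$
Balls of radius $\rho<\pi/2$ are convex, and $Q\mapsto xQy^{-1}$ is an isometry preserving $G$. So the geodesic interpolation $\zeta_s$ between $\zeta_0$ and $\zeta_1$ stays in $V_\rho$ and obeys the same recursion. In particular,
$$\zeta_s(t\pm3)=x\,\zeta_s(t),\qquad \zeta_s(t+2)=\zeta_s(t)\,y.$$

Let $\gamma_1$ follow $\zeta_0$ from $0$ to $-3$, let $\gamma_2$ follow it from $0$ to $2$, and let $\gamma_3$ be the shortest path from $\mathrm{Id}$ to $z$. Then $x\gamma_2$ and $xy\gamma_3$ are the parts of $\zeta_0$ over $[-3,-1]$ and $[-1,0]$. The loop in (ii) therefore retraces itself and is contractible.

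Condition (i) holds for $\gamma_1$ by the deformation $\zeta_s$. It holds for $\gamma_3$ because this path lies in $\ell(a_3,a_3)\subset V_{\pi/m}$.

For $\gamma_2$ use the isometry $\kappa(Q)=Q^{-1}y^{-1}$, which preserves $V_\rho$ and satisfies $\kappa(Qy^{-1})=y\,\kappa(Q)$. The paths
$$t\mapsto\kappa(\zeta_s(4-t)),\qquad 0\le t\le2,$$
are thus $y$-paths in $V_\rho$. At $s=0$ this is the broken geodesic through $\mathrm{Id},xy^{-1},y$, which is $\gamma_2$. At $s=1$ it lies in $\kappa(\ell(a_1,a_2))=\ell(a_2,ya_1)$. Lemma 5 now applies. □

The matching lower bound is proved in appendix B.2.

### 4.3 Scores of Higher Degree

A linear score cannot have two isolated maximizers, but a quadratic score can have any four in general position. This is enough to do the work of a four-part ensemble.

**Theorem 6.** *For every finite $G$ and every $\delta>0$, there is a network of degree two with error less than $\delta$. If $G$ is not cyclic, there is one with error zero.*

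For cyclic groups the infimum need not be attained.

**Theorem 7.** *The least degree of a network with error zero is:*

- *1 for the trivial group;*
- *2 for $C_2$, for every $D_n$, and for $T$, $O$ and $I$;*
- *3 for $C_3$, $C_4$, $C_6$ and $C_{12}$;*
- *4 for every other $C_n$.*

Both theorems use the same construction.

**Lemma 8.** *Let $X\subset V_r$ be finite and $G$-invariant. Let $K$ be a $G$-invariant simplicial complex on $X$ in which the vertex set of each simplex equals $\Pi(U)$ for some $U\in\mathcal P_L$. If there is a $G$-map $\mathrm{SO}(3)\to K$, then there is a network of degree $L$ with error at most $r$. Such a map exists whenever $K$ is 2-connected.*

*Proof.* For one simplex $\sigma$ in each orbit, choose a score with maximizer set $\sigma$ and average it over the stabilizer of $\sigma$. Translating gives an equivariant family $U_\sigma$ with $\Pi(U_\sigma)=\sigma$.

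Send the barycenter of $\sigma$ to $U_\sigma$, and extend linearly over the barycentric subdivision. The maximizer set of a positive combination along a chain of simplices is the smallest simplex in the chain. So we obtain a $G$-map $K\to\mathcal P_L$ with all maximizers in $X$, and lemma 3 applies.

Finally, $\mathrm{SO}(3)$ is a free $G$-complex of dimension three. A $G$-map to a 2-connected space can therefore be built one orbit of cells at a time. □

*Proof of theorem 6.* If $G$ is not cyclic, take $X=G$. The real span of its quaternions is a subalgebra of $\mathbb H$ that lies in no copy of $\mathbb C$, so it is all of $\mathbb H$.

If $G=C_n$ with $n\ge2$, take $X=C_n\cup C_nP$, where $P\ne\mathrm{Id}$ is a rotation through less than $\delta$ about a different axis. The quaternions of the two cosets span two distinct complex lines, so together they again span $\mathbb H$. The trivial group is handled by $A_M=M$.

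Let $K$ consist of the subsets of $X$ whose quaternions are linearly independent. This is the independence complex of a matroid of rank four. The independence complex of a matroid of rank $k$ is pure of dimension $k-1$ and shellable, hence $(k-2)$-connected [Björner 1992]. So $K$ is 2-connected.

Given independent quaternions $p_1,\dots,p_k$, complete them to a basis with coordinate functions $y_1,\dots,y_4$. The quartic form
$$-\sum_{i<j}y_i^2y_j^2-\sum_{i>k}y_i^4$$
is nonpositive and vanishes exactly on $\mathbb Rp_1\cup\dots\cup\mathbb Rp_k$. So lemma 8 applies with $L=2$. □

The proof of theorem 7 is completed in appendix B.3.

## 5 DISCUSSIONS

We ran no experiments, but the theory explains published ones. Under $C_2$ symmetry, [Xiang 2021] measured maximum errors of $89.9928^\circ$ for SVD and $89.9885^\circ$ for QCQP. These match the optimum in theorem 1, which no increase in capacity or training can improve. Likewise, theorem 4 shows that an SVD regressor trained modulo octahedral symmetry, such as the first stage of [Scarvelis et al. 2025], has error above $45.98^\circ$ on any exactly cube-symmetric input.

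Our results also quantify a cost of equivariant architectures. For an $\mathrm{SO}(3)$-equivariant network the map $u$ in lemma 3 is constant, so its value is a $G$-invariant score. An icosahedral object then requires degree six, where $\mathcal P_6$ has dimension 455. Without equivariance, degree two and 35 coefficients suffice. For $D_n$ the required degree falls from $n$ to two.

These are statements about what a continuous network can express, and we make no claim about training. Maximizing a quartic form is also more expensive than computing an SVD. The 6D representation has a singular set of its own, and we have not determined its least error when that set may be used.

## 6 CONCLUSION

The maximization inside an output layer can take over the role of an ensemble's classifier. For SVD and QCQP it does so only in part, and we computed the remaining error for every finite symmetry. With quadratic scores a single network can be arbitrarily accurate under every finite symmetry, and with quartic scores it can always be exact.

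## A MATHEMATICS REVIEW

### A.1 Linear Scores

If unit quaternions $p,q$ represent $P,Q$, then $d(P,Q)=2\arccos|p\cdot q|$. The score $\langle A,Q\rangle$ is a traceless quadratic form in $q$, and every traceless form arises from a unique $A$ (see [Horn 1987]).

Thus $\Pi(A)$ is the projectivization of the top eigenspace of a symmetric $4\times4$ matrix. Having a unique maximizer is an open condition on $A$, and $\Pi(A)$ varies continuously on any set where its dimension is constant.

Projective lines are the cosets of circle subgroups, that is, the sets $\ell(a,b)$. Each represents the nonzero class of $H_1(\mathrm{SO}(3);\mathbb Z/2)$.

### A.2 Generators

A non-cyclic finite rotation group is the orientation-preserving part of the reflection group of a spherical triangle $a_1a_2a_3$ with angles $\pi/n_j$. Let $\sigma_j$ be the reflection in the side opposite $a_j$. The standard generators are
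$$g_1=\sigma_2\sigma_3,\qquad g_2=\sigma_3\sigma_1,\qquad g_3=\sigma_1\sigma_2.$$
Replacing the triangle by its antipode if necessary, we have $g_j=\mathrm{Rot}(a_j,2\pi/n_j)$. The quotient $G\backslash S^2$ is the double of the triangle.

In the polyhedral case put $c=\cos(\pi/m)$. The sides $\theta=\angle(a_1,a_2)$, $\alpha=\angle(a_2,a_3)$ and $\beta=\angle(a_1,a_3)$ satisfy
$$\cos\theta=\frac{2c}{\sqrt3},\qquad\cos\alpha=\frac{c}{\sqrt{3(1-c^2)}},\qquad\cos\beta=\frac1{2\sqrt{1-c^2}}.$$

## B ADDITIONAL THEORETICAL RESULTS

### B.1 Maps to Two-dimensional Complexes

Let $\mu_G\in H_3(G;\mathbb Z)$ be the image of the fundamental class of $Y=G\backslash\mathrm{SO}(3)$ under the map $Y\to BG$ that classifies the covering $\mathrm{SO}(3)\to Y$. The next two lemmas are applications of standard methods.

**Lemma 9.** *Let $K$ be a finite simplicial $G$-complex of dimension at most two, in which only finitely many points $k$ have a nontrivial stabilizer $G_k$. If there is a $G$-map $\mathrm{SO}(3)\to K$, then $\mu_G$ lies in the subgroup generated by the images of the groups $H_3(G_k)$. If $K$ is simply connected, the converse holds.*

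*Proof.* Let $\Sigma$ be the set of these points, and write $K_{hG}=EG\times_GK$. The action is free off $\Sigma$, so
$$H_3(K_{hG},\Sigma_{hG})=H_3(G\backslash K,G\backslash\Sigma)=0.$$
Hence $H_3(\Sigma_{hG})$, which is a sum of groups $H_3(G_k)$, maps onto $H_3(K_{hG})$. A $G$-map makes $Y\to BG$ factor through $K_{hG}$ up to homotopy. This proves the first claim.

If $K$ is simply connected, the primary obstruction to a section of $K_{hG}\to BG$ is a class $o\in H^3(G;\pi_2K)$. It restricts to zero on each $G_k$, since a fixed point gives a section. By hypothesis, then, $o\cap\mu_G=0$ in the coinvariants $(\pi_2K)_G$.

Poincaré duality identifies $H^3(Y;\pi_2K)$ with these coinvariants and sends the pullback of $o$ to $o\cap\mu_G$. Since $\dim Y=3$, there is no further obstruction. The pulled-back bundle has a section, which is the required $G$-map. □

**Lemma 10.** *The class $\mu_{C_n}$ is twice a generator of $H_3(C_n)=\mathbb Z/n$. For $k\mid n$, the image of $H_3(C_k)$ is the subgroup of order $k$. Also, $\mu_{D_2}\ne0$.*

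*Proof.* Let $C_n$ act on $S^3\subset\mathbb C^2$ by the scalar $e^{2\pi i/n}$. The fundamental class of $C_n\backslash S^3$ generates $H_3(C_n)$. The covering $C_k\backslash S^3\to C_n\backslash S^3$ has degree $n/k$, which gives the second claim.

On $\mathrm{SO}(3)=S^3/\pm1$ the generator of $C_n$ acts by $e^{\pi i/n}$. Squaring both coordinates and normalizing gives a $C_n$-map $\mathrm{SO}(3)\to S^3$ of degree two. This gives the first claim.

Realize $D_2$ as the diagonal rotations. The three matrix entries below the diagonal define a section of a rank-three bundle over $Y$ that is pulled back from $BD_2$. An upper triangular rotation is diagonal, so this section has exactly one zero. The zero is transverse, because a skew matrix is determined by those entries. So the third Stiefel–Whitney class is nonzero on $\mu_{D_2}$. □

### B.2 The Polyhedral Lower Bound

We now complete the proof of theorem 4. Let $G$ be $T$, $O$ or $I$, and let $\Omega$ be the union of the *open* balls of radius $\rho$ about its elements. By lemma 3, it suffices to rule out a $G$-map $u:\mathrm{SO}(3)\to\mathbb R^{3\times3}$ with all maximizers in $\Omega$.

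Define $\varepsilon$ by $\cos\frac\varepsilon2=\cos\frac\rho2\big/\cos\frac\pi{2m}$. Equation (1) and appendix A.2 give
$$\cos\varepsilon=\frac{3+4c}{2\sqrt3\,(1+c)}=\cos(\alpha-\beta).\tag{3}$$

Table 2. Constants used in the proof, rounded.

| $G$ | $2\rho$ | Second smallest nonzero angle in $G$ | $\cos^2\frac\rho2$ | $\frac{1+2c}3$ | $\varepsilon$ |
|---|---|---|---|---|---|
| $T$ | $123.7^\circ$ | $180^\circ$ | 0.736 | 0.667 | $15.79^\circ$ |
| $O$ | $92.0^\circ$ | $120^\circ$ | 0.847 | 0.805 | $9.74^\circ$ |
| $I$ | $72.9^\circ$ | $120^\circ$ | 0.902 | 0.873 | $5.66^\circ$ |

**The nerve is a graph.** Let $\mathcal S\subset G$ be the set of rotations through $2\pi/m$. Let $\Gamma$ be the graph on $G$ with edges $\{g,gs\}$, $s\in\mathcal S$, drawn as shortest geodesics. Since $m\ge3$, no element of $G$ reverses an edge, so $G$ acts freely on $\Gamma$.

By table 2, two of the balls can meet only if their centers are adjacent. Suppose $Q$ lies in both. Choose quaternions $q$ for $Q$ and $p,p'$ for the centers so that $q\cdot p$ and $q\cdot p'$ exceed $\cos\frac\rho2$. Then $p\cdot p'=c$, and
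$$q\cdot\frac{p+p'}{|p+p'|}>\cos\frac\varepsilon2.$$
Thus $Q$ is at distance less than $\varepsilon$ from the midpoint of the edge. If $Q$ lay in a third ball, we would get $3\cos\frac\rho2<|p+p'+p''|=\sqrt{3+6c}$, contrary to table 2.

Normalizing the weights $\max\{0,\rho-d(Q,g)\}$ therefore defines a $G$-map $\nu:\Omega\to\Gamma$. By convexity $d(Q,\nu(Q))<\rho$, so $\nu$ is homotopic in $\mathrm{SO}(3)$ to the inclusion.

**Lines give cycles.** For a line $\ell\subset\Omega$, put
$$\xi(\ell)=\nu_*[\ell]\in H_1(\Gamma;\mathbb Z/2).$$
This class is nonzero, because $[\ell]$ is nonzero in $\mathrm{SO}(3)$. We regard it as a nonempty set of edges with even degree at every vertex. The image $\nu(\ell)$ meets the interior of each of these edges, so $\ell$ passes at distance less than $\varepsilon$ from each of their midpoints.

It also follows that $\Omega$ contains no projective plane. The fundamental group of a plane is finite, so it would map trivially to the free group $\pi_1\Gamma$, and the lines in that plane would have $\xi=0$.

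**Lemma 11.** *Let $h\in G$ have order two if $G=T$, and order three if $G=O$ or $I$. Then $h\,\xi(\ell)\ne\xi(\ell)$ for every line $\ell\subset\Omega$.*

*Proof.* Suppose that $h$ fixes $\xi=\xi(\ell(a,b))$, and let $w$ be a unit vector on the axis of $h$. The midpoint $P$ of each edge of $\xi$ satisfies $a\cdot Pb>\cos\varepsilon$, and so does each $h^kP$. The average of the powers of $h$ is $ww^\top$. Averaging these inequalities gives
$$b'\cdot P^{-1}w>\cos\varepsilon,\qquad\text{where }b'=(a\cdot w)\,b,\quad|b'|\le1.\tag{4}$$

Call the unit vector $P^{-1}w$ the *mark* of the edge. By (4), any two marks of edges in $\xi$ are less than $2\varepsilon$ apart. The edges at a vertex $g$ have marks $s^{1/2}v$ for $s\in\mathcal S$, where $v=g^{-1}w$ and $s^{1/2}$ turns half as far as $s$. Every vertex met by $\xi$ lies on at least two of its edges.

*Case $O$.* By symmetry take $v=(1,1,1)/\sqrt3$. The six marks at the vertex are the permutations of $(0,1,\sqrt2)/\sqrt3$. Their largest mutual inner product is $2\sqrt2/3$, which equals $\cos2\varepsilon$ by (3). So no two are less than $2\varepsilon$ apart, a contradiction.

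*Case $I$.* Here $v$ is a vertex of the spherical dodecahedron. Three five-fold axes make the angle $\psi=\alpha\approx37.38^\circ$ with $v$, and three make the angle $\psi\approx79.19^\circ$. They give six near marks and six far marks.

Turning $v$ through $36^\circ$ about the center of an adjacent face puts it on the perpendicular bisector of an edge at $v$, at distance $\alpha-\beta=\varepsilon$ beyond the midpoint of that edge. So the near marks form three pairs, one straddling each edge at $v$, and the marks in a pair are exactly $2\varepsilon$ apart. The three edge midpoints are $36^\circ$ apart, so marks from different pairs are at least $36^\circ-2\varepsilon>2\varepsilon$ apart.

Now take $v$ as the north pole. An axis at colatitude $\psi$ gives two marks at colatitude $2\arcsin(\sin\psi\sin18^\circ)$. Their longitudes differ from that of the axis by $\pm\phi$, where $\cot\phi=\cos\psi\tan18^\circ$.

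The near and far marks have colatitudes about $21.6^\circ$ and $35.3^\circ$, so a near mark and a far mark are more than $13^\circ$ apart. For the far marks $\phi\approx86.5^\circ$, and their three axes are equally spaced in longitude. The far marks therefore differ by more than $52^\circ$ in longitude and are more than $28^\circ$ apart. Since $2\varepsilon<11.4^\circ$, we again have a contradiction.

*Case $T$.* Take the two-fold axes as coordinate axes. For $v=e_3$ the eight marks are the distinct vectors $(\pm2,\pm1,2)/3$ and $(\pm1,\pm2,2)/3$. In general, the mark of an edge $\{g,g'\}$ is a signed permutation of $(2,2,1)/3$, and its two large entries give the signed coordinate vectors $g^{-1}w$ and $g'^{-1}w$.

By (3), $\cos\varepsilon=5/(3\sqrt3)$ and $\cos2\varepsilon=23/27>7/9$. So distinct marks in $\xi$ have inner product $8/9$. After scaling by three, they differ by an integer vector of squared length two, and hence have the same signs. Thus all marks of $\xi$ lie in one octant, which we may take to be the positive one.

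At a vertex of $\xi$ with $v=e_i$, both permutations of $(2,2,1)/3$ with a large $i$-th entry must occur as marks. Following one of these edges to its other end shows that the third permutation occurs too. The average of the three has length $5/(3\sqrt3)=\cos\varepsilon$, which contradicts (4). □

**End of the proof of theorem 4.** Suppose that $u$ exists. Let $G'$ be the subgroup $D_2$ if $G=T$, and a subgroup $C_3$ otherwise. By lemma 11, $G'$ acts freely on the finite set
$$\Xi=\{\xi(\ell):\ell\subset\Omega\}.$$

Each $\Pi(u(N))$ is a point or a line. The set of $N$ for which it is a line is closed. On this set the line varies continuously, so its class is locally constant. Hence the sets $\Sigma_\xi$ on which the class equals $\xi$ are disjoint and compact, and $G'$ permutes them.

For small $\delta>0$, the functions
$$\phi_\xi(N)=\max\{0,\,1-d(N,\Sigma_\xi)/\delta\}$$
have disjoint supports, where we put $\phi_\xi=0$ if $\Sigma_\xi$ is empty. Define a map to the join $\Xi*\Gamma$ by
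$$N\longmapsto\sum_\xi\phi_\xi(N)\,\xi+\Big(1-\sum_\xi\phi_\xi(N)\Big)\,\nu\big(\Pi(u(N))\big).$$
The last coefficient vanishes wherever the maximizer is not unique, so this is a well-defined $G'$-map.

The join is two-dimensional, and $G'$ acts freely on it. Lemma 9 gives $\mu_{G'}=0$. This contradicts lemma 10 for both $D_2$ and $C_3$. □

### B.3 Exact Networks for Cyclic Groups

*Proof of theorem 7.* By theorems 1, 4 and 6, only $G=C_n$ with $n\ge2$ and $L\ge2$ remains. Let $\Delta_L$ be the complex of probability vectors on $C_n$ with at most $L$ nonzero entries. We claim that a network of degree $L$ with error zero exists if and only if there is a $C_n$-map $\mathrm{SO}(3)\to\Delta_L$.

A nonempty set $\sigma$ of at most $L$ rotations is the maximizer set of
$$Q\mapsto-\prod_{P\in\sigma}\big(3-\langle P,Q\rangle\big),$$
which lies in $\mathcal P_L$. So lemma 8 gives one direction.

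For the other, take $u$ as in lemma 3 with $r=0$. If $n\le L$, the constant map to the barycenter suffices, so assume $n>L$. On the circle subgroup containing $C_n$, the score $u(N)$ is a nonconstant trigonometric polynomial of degree at most $L$. It therefore has at most $L$ maximizers.

Let $\tau(N)$ be the $(L+1)$-th largest of the values $u(N)(g)$, $g\in C_n$. The weights $\max\{0,u(N)(g)-\tau(N)\}$ are continuous and equivariant, and between one and $L$ of them are positive. Normalizing them proves the claim.

*Degree four.* The complex $\Delta_4$ is the 3-skeleton of a simplex, so it is 2-connected and the map always exists.

*Degree three.* The complex $\Delta_3$ is simply connected. Its points with nontrivial stabilizer are the uniform distributions on cosets of subgroups of order two or three. By lemmas 9 and 10, the map exists exactly when $2\in\mathbb Z/n$ lies in the subgroup of order $\gcd(n,6)$. This holds if and only if $n$ divides 12.

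*Degree two.* For $n=2$ the map exists. In general $\Delta_2$ is a connected graph. Since $\pi_1\mathrm{SO}(3)$ is finite, a $C_n$-map $f$ lifts to a map $\tilde f$ into the universal covering tree. Each $g\in C_n$ has a unique lift $\tilde g$ to this tree with $\tilde f(gN)=\tilde g\tilde f(N)$ for all $N$, and by uniqueness these lifts form an action.

A finite group acting on a tree fixes a point [Serre 1980]. So $C_n$ fixes a point of $\Delta_2$. That point must be the uniform distribution on $C_n$, which forces $n\le2$. □

### B.4 Ties

*Proof of proposition 2.* For rational $s$, let $X_s$ be the set of biases for which no input has a unique output with error greater than $s$. By appendix A.1, $X_s$ is closed, and for any bias outside it the required open set of inputs exists. So it suffices to show that the biases $B\in X_s$ with $\operatorname{err}(A+B)>s$ form a null set.

Take such a $B$, with $R\in\Pi(A_M+B)$ and $d_G(R,M)>s$. Choose $\eta>0$ so small that the rotations within Frobenius distance $2\eta$ of $R$ all have error greater than $s$ at $M$ and contain no line.

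Let $t>0$ and $\|C\|\le\eta$, and take any $R'\in\Pi(A_M+B+t(R+C))$. Comparing the optimality of $R$ and $R'$ gives $\langle R+C,R'-R\rangle\ge0$. Therefore
$$\tfrac12\|R'-R\|^2\le\eta\,\|R'-R\|.$$
So all maximizers lie within $2\eta$ of $R$. They form a projective subspace containing no line, so there is only one, and its error exceeds $s$.

Thus for every $t>0$ the ball of radius $t\eta$ about $B+tR$ misses $X_s$, and $B$ is not a density point of $X_s$. By the Lebesgue density theorem, such points of $X_s$ form a null set. □
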